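# Unimodality of the Bayes Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** The confidence width of a bandit algorithm is often tuned on simulated problem instances. Hsu et al. (2019) observed that the Bayes regret looks unimodal in the width, and assumed this to analyze their tuner. We determine when it is true for UCB1. Let $\gamma$ multiply the standard width, let $n$ be the horizon, and let $\gamma_n=\frac12\sqrt{\log\log n/\log n}$. For any fixed $\alpha>1$, the Bayes regret is unimodal up to a factor $1+o(1)$ on $\gamma\ge\alpha\gamma_n$. This holds uniformly over the number of arms and over all distributions of instances with rewards in $[0,1]$. The threshold is sharp, including its constant: for $\alpha<1$, unimodality can fail by more than any power of $\log n$. For Bernoulli Thompson sampling, the same property fails near every fixed posterior width. As an application, we tune UCB1 to a near-optimal regret by estimating the regret at $O(\log\log n)$ widths, each to constant accuracy.

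## 1 Introduction

In a *stochastic bandit* [1, 2, 3], an agent repeatedly chooses among arms with unknown mean rewards and sees a noisy reward for each choice. Two standard agents are UCB1 [2], which adds a confidence bonus to each estimated mean, and Thompson sampling (TS) [4, 5], which draws the means from a posterior. Both have a *width* that sets the amount of exploration. A large width wastes pulls on poor arms. A small width may abandon the best arm after a few unlucky rewards.

Hsu et al. [6] proposed choosing the width to minimize the *Bayes regret*, the regret averaged over a distribution of problem instances. Their simulations showed a single valley in the regret curve. They took this shape as an assumption and located the valley by ternary search.

There are two obstacles to proving that the curve has this shape. Its left side is governed by rare failures, whose probabilities depend on the entire reward distributions. In addition, an average of unimodal functions can have many valleys, so even a proof for each instance would not suffice.

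This paper has four contributions. First, we prove that the Bayes regret of UCB1 satisfies
$$R_b\le(1+o(1))\max\{R_a,R_c\}$$
for all widths $a\le b\le c$ above a threshold, which is a vanishing fraction of the standard width (Theorem 5). We assume only that rewards lie in $[0,1]$. Second, we show that the threshold is sharp (Theorem 7). Third, we show that the corresponding statement for TS is false (Theorem 8). Finally, we give a tuning algorithm whose guarantee needs no assumption on the regret curve (Theorem 6).

## 2 Setting

We write $x_+=\max\{x,0\}$. Unless stated otherwise, $C$ is a universal constant that may change from line to line.

A *problem instance* has $K\ge2$ arms with rewards in $[0,1]$. Arm $i$ has mean $\mu_i$ and gap $\Delta_i=\mu_*-\mu_i$, where $\mu_*=\max_i\mu_i$. The horizon is $n\ge3$. Only one reward is seen per round, so we may give each arm an independent infinite sequence of i.i.d. rewards, revealed in order [3]. Let $\hat\mu_{i,m}$ be the average of the first $m$ rewards of arm $i$.

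UCB1 with width $w$ gives an arm with $m$ pulls the index
$$\hat\mu_{i,m}+w/\sqrt m ,$$
which is infinite when $m=0$. It pulls an arm with the highest index and breaks ties in a fixed order. The parameter $\gamma$ of [6] corresponds to $w=\gamma\sqrt{2\log n}$.

Let $T_i$ be the number of pulls of arm $i$ in $n$ rounds. The *pseudo-regret* is $\sum_i\Delta_iT_i\in[0,n]$. The instance is drawn from an arbitrary distribution $\mathcal P$, which may depend on $n$. The *Bayes regret* $R_w$ is the expected pseudo-regret at width $w$, averaged over $\mathcal P$.

## 3 Shape of the Bayes Regret

We call $R$ *$(1+\varepsilon)$-unimodal* on an interval if $R_b\le(1+\varepsilon)\max\{R_a,R_c\}$ for all $a\le b\le c$ in it. For $\varepsilon=0$, this is quasi-convexity. Hsu et al. also assume a lower bound on the slope. No such bound holds in general, since $R$ is a step function when rewards are Bernoulli.

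### 3.1 Confidence Width Tuning

The critical width is
$$\omega_n=\sqrt{\tfrac12\log\log n},$$
which corresponds to $\gamma=\gamma_n$. It is the boundary in the law of the iterated logarithm for a fair coin. Our error terms are expressed through
$$\eta(w)=w^{-2/3}+w^2e^{-2(w-1)^2}\log n .$$
This function decreases for $w\ge2$. For fixed $\alpha>1$, we have $\eta(\alpha\omega_n)\to0$. For fixed $\gamma>0$, we have $\eta(w)=O((\log n)^{-1/3})$.

Theorem 5 gives two inequalities for $w_0\le a\le b\le c$, with $\varepsilon=C\eta(w_0)\log(1/\eta(w_0))$:
$$R_b\le(1+\varepsilon)(b/a)^2R_a, \tag{1}$$
$$R_b\le(1+\varepsilon)R_c+\varepsilon R_a\qquad\text{if }b\ge a+2. \tag{2}$$
By (1), the regret rises only slowly. By (2), any regret that a wider interval could remove shrinks by a factor $\varepsilon$ when the width grows by $2$. So the curve is a cliff followed by a gentle slope. Both inequalities are linear in $R$, and therefore they survive averaging over $\mathcal P$.

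### 3.2 Posterior Width Tuning

In the tuned Bernoulli TS of [6], an arm with $S$ successes and $F$ failures gets a sample from $\mathrm{Beta}((S+1)/\gamma^2,(F+1)/\gamma^2)$. The arm with the largest sample is pulled. We denote its Bayes regret by $R^{\rm TS}_\gamma$. Here the analogue of (1) fails, as an $o(1)$ change in $\gamma$ can raise the regret by a constant factor. Theorem 8 uses this to build a second valley.

## 4 Sample-Efficient Tuning

Ternary search must decide which of two regrets is lower, and this is expensive when they are close. Inequalities (1) and (2) allow an easier test, which is whether the regret halves between two neighboring widths. Algorithm 1 uses bisection to find a place where it stops halving.

The algorithm searches the grid $v_k=w_0+2k$, $k=0,\dots,M$, where $M=\lceil(\sqrt{2\log n}-w_0)/2\rceil$. Let $L=\lceil\log_2M\rceil=O(\log\log n)$. The budget $s$ counts runs of UCB1. We assume $M\ge2$ and $s\ge2L$.

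> **Algorithm 1: Cliff search.**
>
> **Inputs:** smallest width $w_0$, budget $s$, failure probability $\delta$.
>
> 1. Set $m=\lfloor s/(2L)\rfloor$, $\rho=210\,n\log(4L/\delta)/m$, $I=0$, and $J=M$.
> 2. While $J-I>1$:
>    - Set $k=\lfloor(I+J)/2\rfloor$.
>    - Let $\hat R_{k-1}$ and $\hat R_k$ be the average pseudo-regrets at widths $v_{k-1}$ and $v_k$ on $m$ fresh instances from $\mathcal P$.
>    - If $\hat R_{k-1}+\rho>2(\hat R_k+\rho)$, set $I=k$. Otherwise set $J=k$.
> 3. Output $\hat w=v_J$.

## 5 Analysis

We fix $w_0$ such that $\eta=\eta(w_0)$ is below a small universal constant, which forces $w_0$ to be large. In Lemmas 1–4, all widths are at least $w_0$, the instance is fixed, and
$$n/K\ge w_0^{2/3}/2 . \tag{3}$$
In particular, $K\le2\eta n$. We treat the case where (3) fails at the end.

The proof has three main steps. We replace one arm by a noiseless copy, which gives (1). We then show that abandoning the best arm becomes much less likely when the width grows by $2$. Last, we show that the remaining regret is close to an increasing function of the width.

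We use two standard tools. Let $S_m=m(\hat\mu_{i,m}-\mu_i)$. Hoeffding's maximal inequality [7] states that $\mathbb P(\max_{m\le k}\pm S_m\ge z)\le e^{-2z^2/k}$ for $z>0$ and either sign. Hence, for $\beta>1$,
$$\mathbb P\big(\exists m\in[k,\beta k]:S_m\le-v\sqrt m\big)\le e^{-2v^2/\beta}. \tag{4}$$
For $v\ge1$, we can cover $[1,n]$ by at most $1+2v^2\log n$ blocks with $\beta=1+v^{-2}$. On each, (4) is at most $e^{2-2v^2}$. Taking $v=w-1$ gives
$$\mathbb P\big(\exists m\le n:S_m\le-(w-1)\sqrt m\big)\le C\eta(w). \tag{5}$$

The second tool decouples the arms. For a level $x$, define
$$N_i(x)=\inf\{m\ge1:\hat\mu_{i,m}+w/\sqrt m\le x\},\qquad Q_j(x)=\sum_{i\ne j}N_i(x).$$
These may be infinite. They are nonincreasing in $x$ and nondecreasing in $w$. We add the width as a superscript when needed.

If UCB1 ever pulls an arm with index at most $x$, then all indices are at most $x$ in that round. Otherwise, no arm $i$ is pulled beyond $N_i(x)$. So for every $x$,
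$$\text{either }T_i\ge N_i(x)\text{ for all }i,\quad\text{or }T_i\le N_i(x)\text{ for all }i. \tag{6}$$
Since $\sum_iT_i=n$, it follows that
$$T_j\text{ lies between }N_j(x)\text{ and }n-Q_j(x). \tag{7}$$

A noiseless arm reaches the level $\mu_i+w/\sqrt u$ after about $u$ pulls. Our first lemma shows that noise changes this little.

**Lemma 1.** *Let $0<u\le4n$ and $N=N_i(\mu_i+w/\sqrt u)$. Then $\mathbb E(u-N)_+\le C\eta u$ and $\mathbb E(N-u)_+\le C\eta u+1$.*

*Proof.* The time $N$ is the first $m$ with $S_m\le-w\sqrt m\,(1-\sqrt{m/u})$. Let $\theta\in(0,1)$. If $N\le(1-\theta)u$, then this inequality holds for some $m$ in one of three ranges.

- If $m\le u/w^2$, then $m\le n$ and $S_m\le-(w-1)\sqrt m$. By (5), this has probability at most $C\eta$.
- If $u/w^2<m\le u/4$, then $S_m\le-w\sqrt m/2$. By (4) on dyadic blocks, this has probability at most $2e^{-w^2/4}\log_2w$.
- If $u/4<m\le(1-\theta)u$, then $S_m\le-w\theta\sqrt u/4$. This has probability at most $e^{-w^2\theta^2/8}$.

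Integrating over $\theta$ proves the first claim.

If $N>(1+\theta)u+1$ for some $\theta>0$, then $S_m>w\sqrt m(\sqrt{1+\theta}-1)$ at $m=\lceil(1+\theta)u\rceil$. This has probability at most $\exp[-2w^2(\sqrt{1+\theta}-1)^2]$. Its integral over $\theta>0$ is at most $C/w$, which proves the second claim. ∎

Now we replace arm $j$ by a noiseless copy. Let
$$x_u=\mu_j+w/\sqrt u,\qquad \tau_j=\inf\{u>0:u+Q_j(x_u)\ge n\}.$$
The function $u\mapsto u+Q_j(x_u)$ is nondecreasing, and $\tau_j\le n$. The variable $\tau_j$ is independent of the rewards of arm $j$. It still reflects all rare failures of the other arms.

**Lemma 2.** *We have $|\mathbb ET_j-\mathbb E\tau_j|\le C\eta\,\mathbb E\tau_j$. Moreover, $\tau_j^b\le(b/a)^2\tau_j^a$ whenever $a\le b$.*

*Proof.* We first bound $\tau_j$ from below. Let $u<\min\{w^2,n/K-1\}/4$. After $\lceil4u\rceil$ pulls, any arm has index at most $1+w/(2\sqrt u)\le x_u$. So $u+Q_j(x_u)\le K(4u+1)<n$. By (3), we get $\tau_j\ge1/(C\eta)$.

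Next, condition on all arms except $j$. By (7), we have $T_j\le\max\{u,N_j(x_u)\}$ for $u>\tau_j$, and $T_j\ge\min\{u,N_j(x_u)\}$ for $u<\tau_j$. Apply Lemma 1 and let $u\to\tau_j$ from each side. The conditional mean of $|T_j-\tau_j|$ is then at most $C\eta\tau_j+1$. The lower bound on $\tau_j$ absorbs the last term.

For the second claim, take $u>\tau_j^a$ and $u'=(b/a)^2u$. The level $x=\mu_j+a/\sqrt u$ equals $\mu_j+b/\sqrt{u'}$. Since $u'+Q_j^b(x)\ge u+Q_j^a(x)\ge n$, we have $\tau_j^b\le u'$. ∎

The next lemma compares the probabilities of two rare events without estimating either of them.

**Lemma 3.** *Let $b=a+2$, $x\le\mu_i$, and $r\le n$. Then*
$$\mathbb P(N_i^b(x)\le r)\le C\eta\,\mathbb P(N_i^a(x)\le r).$$

*Proof.* Let $Z_m=S_m+(\mu_i-x)m$, so that $N_i^w(x)$ is the first $m\ge1$ with $Z_m\le-w\sqrt m$. We have $N_i^a(x)\le N_i^b(x)$. So it suffices to condition on $N_i^a(x)=m\le r$ and on the first $m$ rewards, and to bound the probability of $N_i^b(x)\le n$ by $C\eta$.

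The increments of $Z$ are at least $-1$. Therefore
$$Z_m\ge-a\sqrt{m-1}-1\ge-(b-1)\sqrt m .$$
The drift of $Z$ is nonnegative. So $N_i^b(x)=m+\ell$ requires $\ell\ge1$ and
$$S_{m+\ell}-S_m\le-g(\ell),\qquad g(\ell)=b\sqrt{m+\ell}-(b-1)\sqrt m .$$
We again consider three ranges.

- For $\ell\le m/b$, we use $g(\ell)\ge\sqrt m$. The probability is at most $e^{-2b}$.
- For $m/b<\ell<b^2m$, the Cauchy–Schwarz inequality gives $g(\ell)\ge\sqrt{(2b-1)\ell}$. By (4) on dyadic blocks, the probability is at most $(1+3\log_2b)\,e^{-(2b-1)}$.
- For $b^2m\le\ell\le n$, we have $g(\ell)\ge(b-1)\sqrt\ell$. By (5), the probability is at most $C\eta$.

The sum of these bounds is at most $C\eta$. ∎

We now compare UCB1 with its noiseless continuous version [8, 9]. Define
$$t_i=\frac{w^2}{(y+\Delta_i)^2},\qquad B_w=\sum_i\Delta_it_i,$$
where $y>0$ is chosen so that $\sum_it_i=n$.

The function $B_w$ is nondecreasing in $w$. Indeed, a larger width has $y'>y$, so the ratio $t_i'/t_i$ increases with $\Delta_i$. Both allocations sum to $n$, and thus mass moves toward larger gaps.

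**Lemma 4.** *Let $\bar\eta=\eta\log(1/\eta)$. Then $R_w\ge(1-C\bar\eta)B_w$. If $w\ge w_0+2$, then also*
$$R_w\le(1+C\bar\eta)B_w+C\eta R_{w-2}.$$

*Proof.* We may assume $B_w>0$, since otherwise all gaps are zero. Let $G=\{i:\Delta_i\le2B_w/n\}$. By Markov's inequality, $\sum_{i\in G}t_i\ge n/2$.

*Step 1: arms in $G$.* Take $x=\mu_*+y$, which equals $\mu_i+w/\sqrt{t_i}$ for every $i$. By (6),
$$\sum_i|T_i-N_i(x)|=\Big|n-\sum_iN_i(x)\Big|\le\sum_i|t_i-N_i(x)|.$$
Lemma 1 and $K\le2\eta n$ give $\sum_i\mathbb E|T_i-t_i|\le C\eta n$. Hence
$$\sum_{i\in G}\Delta_i\,|\mathbb ET_i-t_i|\le C\eta B_w. \tag{8}$$

In the remaining steps, we fix $j\notin G$ and estimate $\mathbb E\tau_j=\int_0^n\mathbb P(\tau_j>u)\,du$.

*Step 2: $u\le16t_j$.* Let $u=\lambda t_j$ with $\lambda\in(0,4]$. Set $u_i=\lambda t_i$ for $i\in G\cup\{j\}$, and $u_i=t_i$ otherwise. Then $\sum_iu_i-n$ has the sign of $\lambda-1$ and absolute value at least $|\lambda-1|n/2$. Define $z_i=\mu_i+w/\sqrt{u_i}$. For $i\ne j$,
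$$x_u-z_i=\begin{cases}(\Delta_j-\Delta_i)(\lambda^{-1/2}-1),&i\in G,\\ (y+\Delta_j)(\lambda^{-1/2}-1),&i\notin G.\end{cases}$$
So $N_i(x_u)\le N_i(z_i)$ when $\lambda<1$, and $N_i(x_u)\ge N_i(z_i)$ when $\lambda>1$.

Let $D=\sum_{i\ne j}|N_i(z_i)-u_i|$. Lemma 1 gives $\mathbb ED\le C\eta n$.

- If $\lambda<1$ and $\tau_j<u$, then $n\le u+Q_j(x_u)\le\sum_iu_i+D$.
- If $\lambda>1$ and $\tau_j>u$, then $n>u+Q_j(x_u)\ge\sum_iu_i-D$.

In both cases $D\ge|\lambda-1|n/2$, which has probability at most $\min\{1,C\eta/|\lambda-1|\}$. We integrate over $\lambda$, using the bound at $\lambda=4$ for $\lambda\in[4,16]$, and get
$$\mathbb E\,\big|\min\{\tau_j,16t_j\}-t_j\big|\le C\bar\eta\,t_j. \tag{9}$$

*Step 3: $16t_j<u<\min\{n,w^2/\Delta_j^2\}$.* If this range is nonempty, then $3\Delta_j<y$. So $t_i\le w^2/y^2\le2t_j$ for all $i$. With $k=|G|$, this gives $n\le4kt_j$.

Consider the events $N_i(\mu_i+w/\sqrt{16t_j})<8t_j$ for $i\in G$. They are independent, and each has probability at most $C\eta$ by Lemma 1. Suppose that at most $k/2$ of them occur. Since $\mu_i\ge\mu_j$ on $G$, we then have $Q_j(x_{16t_j})\ge4kt_j\ge n$, and so $\tau_j\le16t_j$. This range therefore contributes at most
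$$n\,\mathbb P(\tau_j>16t_j)\le4kt_j\,2^k(C\eta)^{\lfloor k/2\rfloor+1}.$$
For small $\eta$, this is $O(\eta t_j)$ uniformly in $k$.

*Step 4: $u\ge w^2/\Delta_j^2$.* Here $x_u\le\mu_*$. Let $a=w-2\ge w_0$. We condition on all arms except one optimal arm, apply Lemma 3 to that arm, and use $N_i^a\le N_i^w$ for the others. This gives
$$\mathbb P(\tau_j^w>u)\le\mathbb P\big(u+Q_j^w(x_u)<n\big)\le C\eta\,\mathbb P\big(u+Q_j^a(x_u)<n\big).$$
Let $u'=(a/w)^2u\le u$. Then $x_u=\mu_j+a/\sqrt{u'}$, so the last event implies $\tau_j^a\ge u'$. Since $w/a\le2$, this range contributes at most $C\eta\,\mathbb E\tau_j^a$.

By (9), we have $\mathbb E\tau_j^w\ge(1-C\bar\eta)t_j$. By Steps 2–4, we have $\mathbb E\tau_j^w\le(1+C\bar\eta)t_j+C\eta\,\mathbb E\tau_j^{w-2}$. Lemma 2 lets us replace $\tau_j$ by $T_j$ in both bounds. We multiply by $\Delta_j$, sum over $j\notin G$, and add (8). ∎

These lemmas give our main result.

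**Theorem 5.** *There is a universal constant $C$ with the following property. Let $K$, $n$, and $\mathcal P$ be arbitrary. Let $\eta=\eta(w_0)\le1/C$ and $\varepsilon=C\eta\log(1/\eta)$. Then (1) and (2) hold for all $w_0\le a\le b\le c$, and the Bayes regret of UCB1 is $(1+\varepsilon)$-unimodal on $[w_0,\infty)$.*

*In particular, for fixed $\alpha>1$, it is $(1+o(1))$-unimodal on $[\alpha\omega_n,\infty)$, uniformly in $K$ and $\mathcal P$.*

*Proof.* Suppose first that (3) fails. For $1\le m\le n/K$ and $w\ge w_0$,
$$\frac w{\sqrt m}-\frac w{\sqrt{m+1}}\ge\frac{w}{2(m+1)^{3/2}}>1 .$$
So UCB1 always chooses among the least pulled arms, which share the same bonus. Its actions do not depend on $w\ge w_0$, and all claims hold.

Now assume (3). By linearity, it suffices to prove (1) and (2) for a single instance. Inequality (1) follows from Lemma 2.

For (2), let $k=\lfloor(b-a)/2\rfloor\ge1$. We apply the upper bound of Lemma 4 at $b,b-2,\dots,b-2(k-1)$. Since $B$ is nondecreasing,
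$$R_b\le\frac{1+C\bar\eta}{1-C\eta}\,B_b+(C\eta)^kR_{b-2k}.$$
The lower bound of Lemma 4 gives $B_b\le B_c\le R_c/(1-C\bar\eta)$. Since $b-2k\in[a,a+2)$, inequality (1) gives $R_{b-2k}\le2R_a$. This proves (2).

Unimodality follows from (2) when $b\ge a+2$. Otherwise it follows from (1), because $b/a\le1+2\eta$. In both cases we enlarge $C$. ∎

### 5.1 Tuning Guarantee

**Theorem 6.** *In the setting of Theorem 5, let $\varepsilon\le1/10$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$R_{\hat w}\le(1+C\varepsilon)(R_*+\rho),$$
*where $R_*$ is the infimum of $R_w$ over $w_0\le w\le\sqrt{2\log n}$, and $\rho=O(nL\log(4L/\delta)/s)$.*

*Proof.* Let $F(w)=R_w+\rho$. This function also satisfies the three inequalities of Theorem 5.

The pseudo-regret lies in $[0,n]$, so its variance is at most $nR_w$. By Bernstein's inequality, an estimate has error above $F(w)/10$ with probability at most $2e^{-m\rho/(210n)}=\delta/(2L)$. There are at most $2L$ estimates. We assume that none has such an error. Then setting $I=k$ implies $F(v_{k-1})\ge\frac32F(v_k)$, and setting $J=k$ implies $F(v_{k-1})\le3F(v_k)$.

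At termination, $J=I+1$. Fix any $w\in[w_0,v_M]$.

- If $w>v_J$, then $J<M$, so $J$ was set by a test. By (2), $F(v_J)\le(1+\varepsilon)F(w)+3\varepsilon F(v_J)$.
- If $v_J-4\le w\le v_J$, then (1) gives $F(v_J)\le(1+\varepsilon)(1+4/w_0)^2F(w)$.
- If $w<v_J-4$, then $I\ge1$, so $I$ was set by a test. Unimodality at $w<v_{I-1}<v_I$, together with $F(v_{I-1})\ge\frac32F(v_I)$, forces $F(v_{I-1})\le(1+\varepsilon)F(w)$. The previous case then applies at $v_{I-1}=v_J-4$.

In all cases, $F(v_J)\le(1+C\varepsilon)F(w)$. ∎

### 5.2 Limits of Unimodality

The next two results are proved in the Appendix. The first shows that the threshold in Theorem 5 is sharp.

**Theorem 7.** *For every $\alpha\in(0,1)$, there is $\kappa>0$ such that the following holds for all large $n$. There are a problem instance and widths $a=\alpha\omega_n<b<c=\sqrt{2\log n}$ with*
$$R_b\ge\exp[(\log n)^\kappa]\max\{R_a,R_c\}.$$

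The instance has many optimal arms and one suboptimal arm with slightly less noise. At width $a$, the suboptimal arm is abandoned while some optimal arm survives. At width $b$, only the suboptimal arm survives.

**Theorem 8.** *For every $\gamma_0\in(0,1)$, there is $\kappa>0$ such that the following holds for all large $n$. There are a distribution over two Bernoulli instances with $K=2$, and parameters $a<b<c$, each equal to $\gamma_0+o(1)$, with*
$$R^{\rm TS}_b\ge(1+\kappa)\max\{R^{\rm TS}_a,R^{\rm TS}_c\}.$$

### 5.3 Discussion

Theorem 6 excludes widths below $w_0$. For fixed nondegenerate Bernoulli problems, this loses nothing, by a standard failure argument (see also [12]). Fix $K$ and $\beta>0$. Consider a Bernoulli instance with means in $[\beta,1-\beta]$, not all equal, whose nonzero gaps are at least $\beta$. Let $m=\lceil4w^2/\beta^2\rceil+1$.

With probability at least $\beta^{Km}$, every optimal arm starts with $m$ zeros. Independently, a given suboptimal arm keeps its average above $\beta/2$ forever with probability at least $\beta/2$. This is Doob's inequality for the backward martingale $1-\hat\mu_{i,m}$. When both events occur, (6) at level $\beta/2$ shows that the optimal arms get at most $Km$ pulls. So for large $n$ and $w\le\sqrt{2\log n}$,
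$$R_w\ge n\,e^{-C'(1+w^2)}, \tag{10}$$
where $C'$ depends on $K$ and $\beta$.

The standard width has regret $O(\sqrt{Kn\log n})$ [3]. Hence, if a fixed $\mathcal P$ gives such instances positive mass, the best $\gamma$ stays bounded away from zero. With $w_0=(\log n)^{1/4}$, Algorithm 1 then competes with every $\gamma\in[0,1]$.

The budget is also close to necessary in the worst case. Let $w_0=2\omega_n$. Let $\mathcal P_0$ be the Bernoulli instance with means $(1,0)$. Let $\mathcal P_1$ move mass $1/(4s)$ to the instance with means $(1/2,1/4)$. Suppose that a tuner sees $s$ sampled instances and, under both distributions, attains regret at most $2R_*$ with probability at least $3/4$.

Under $\mathcal P_0$, we have $R_w=\Theta(\min\{1+w^2,n\})$, so success requires $\hat w^2=O(\log\log n)$. Under $\mathcal P_1$, the tuner sees the same sample with probability at least $3/4$. It therefore outputs such a width with probability at least $9/16$. By (10), its regret is then at least $n/(s\,\mathrm{polylog}\,n)$, while $R_*=O(\log n)$. Thus $s\ge n/\mathrm{polylog}\,n$, which matches Theorem 6 up to polylogarithmic factors.

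## 6 Related Work

Hsu et al. [6] introduced the unimodality assumption and supported it by simulation. Boutilier et al. [10] proved that the expected reward of explore-then-commit is concave in the exploration length for two Gaussian arms. We know of no earlier unimodality result for UCB1 under arbitrary instance distributions.

The noiseless allocation $t_i$ is due to Kalvit and Zeevi [8] for two arms, and to Han, Khamaru, and Zhang [9] for $K$ arms. For Gaussian noise with variance $\sigma^2$, Han et al. show that the pseudo-regret is close to $B_w$ with high probability once $w/\sigma\gg\sqrt{\log\log n}$, under mild conditions on $K$ and the gaps. Their formula for the expected regret needs $w$ to be about $\sigma\sqrt{2\log n}$ or more. It thus describes the increasing side of the curve. Lemma 4 also controls the expected regret on the decreasing side, for arbitrary bounded rewards.

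Failures caused by narrow intervals were studied by Salomon et al. [11], Banihashem et al. [12], and Fan and Glynn [13]. The closest description of the whole curve is by Guo et al. [14]. For two Gaussian arms, they find the polynomial growth exponent of the regret below a critical width and its logarithmic constant above it, for both anytime UCB and TS. Such exponents leave factors of $n^{o(1)}$ undetermined. Theorem 5 compares regrets up to $1+o(1)$, including across the transition, for any $K$ and $\mathcal P$.

Sharma and Suggala [15] tune UCB by empirical risk minimization. Their guarantee covers all widths and has an additive error of order $n\sqrt{K\log(n)/s}$. Theorem 6 restricts the range of widths. In return, its additive error is of order $n/s$ up to iterated logarithms, and it does not depend on $K$.

The decoupling in (6) is a form of the prevailing-charge argument for index policies [16]. The counterexample in Theorem 7 rests on the polynomial survival tails at square-root boundaries, which go back to Breiman [17]. We prove the estimates that we need.

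## 7 Conclusions

The Bayes regret of UCB1 is asymptotically unimodal in the confidence width for every distribution over bounded instances, down to a sharp threshold set by the law of the iterated logarithm. This shape makes coarse comparisons sufficient for tuning. Bernoulli TS has no such uniform guarantee.

Several questions remain. Our error term decays slowly and we did not optimize constants, so Theorem 5 gives no numerical guarantee at the horizons simulated in [6]. The distribution in Theorem 8 depends on $n$, and TS may still be approximately unimodal for each fixed distribution. We also do not address linear or generalized linear bandits, where the arms do not decouple as in (6).

## References

[1] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

[2] P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.

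[3] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[4] W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.

[5] S. Agrawal and N. Goyal. Further optimal regret bounds for Thompson sampling. *AISTATS*, 2013.

[6] C.-W. Hsu, B. Kveton, O. Meshi, M. Mladenov, and C. Szepesvári. Empirical Bayes regret minimization. arXiv:1904.02664, 2019.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

[8] A. Kalvit and A. Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. arXiv:2106.02126, 2021.

[9] Q. Han, K. Khamaru, and C.-H. Zhang. UCB algorithms for multi-armed bandits: Precise regret and adaptive inference. arXiv:2412.06126, 2024.

[10] C. Boutilier, C.-W. Hsu, B. Kveton, M. Mladenov, C. Szepesvári, and M. Zaheer. Differentiable meta-learning of bandit policies. *NeurIPS*, 2020.

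[11] A. Salomon, J.-Y. Audibert, and I. El Alaoui. Lower bounds and selectivity of weak-consistent policies in stochastic multi-armed bandit problem. *Journal of Machine Learning Research*, 2013.

[12] K. Banihashem, M. Hajiaghayi, S. Shin, and A. Slivkins. Bandit social learning: Exploration under myopic behavior. arXiv:2302.07425, 2023.

[13] L. Fan and P. W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.

[14] Y. Guo, Z. Xu, Z. Xu, and K. W. Zhang. Uncertainty-aware selection of online algorithms with simulator ensembles. arXiv:2609.32170, 2026.

[15] D. Sharma and A. S. Suggala. Offline-to-online hyperparameter transfer for stochastic bandits. arXiv:2501.02926, 2025.

[16] R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 1992.

[17] L. Breiman. First exit times from a square root boundary. *Fifth Berkeley Symposium on Mathematical Statistics and Probability*, 1967.

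[18] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 1960.

## A Appendix

### A.1 Proof of Theorem 7

Let $\Lambda=\log n$, so that $e^{-2(v\omega_n)^2}=\Lambda^{-v^2}$. In this section, $S_m$ is a sum of $m$ independent fair $\pm\frac12$ steps. We use Harris's inequality [18], which states that increasing events in independent variables are positively correlated.

**Lemma 9.** *Fix $v>0$, $h\ge0$, and $\theta\in(v^2,1)$. Let $\log H=\Lambda^{\theta+o(1)}$. Then*
$$\mathbb P\big(S_m>-(v\omega_n+h)\sqrt m\ \text{ for all }1\le m\le H\big)=\exp\big[-\Lambda^{\theta-v^2+o(1)}\big].$$

*Proof.* For the lower bound, we cover $[1,H]$ by blocks as in the derivation of (5). There are $\Lambda^{\theta+o(1)}$ blocks, and each contains a crossing with probability at most $\Lambda^{-v^2+o(1)}$. The absence of a crossing is an increasing event, so Harris's inequality gives the bound.

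For the upper bound, let $A=\lceil\Lambda^4\rceil$ and $m_i=A^i$. There are $\Lambda^{\theta+o(1)}$ indices $i\ge1$ with $m_i\le H$. By Hoeffding's inequality, $S_{m_{i-1}}\le\sqrt{m_i}$ for all of them, except with probability at most $\Lambda e^{-2A}$. On that event, a crossing occurs if
$$S_{m_i}-S_{m_{i-1}}\le-(v\omega_n+h+1)\sqrt{m_i}$$
for some $i$. These events are independent. The normal approximation to each of their probabilities is $\Lambda^{-v^2+o(1)}$, and the Berry–Esseen error is $O(\Lambda^{-2})$. The upper bound follows. ∎

Fix $\sigma\in(\alpha,1)$. We have
$$(\alpha/\sigma)^2-\alpha^2=(\alpha/\sigma)^2(1-\sigma^2)<1-\sigma^2 .$$
By continuity, we can choose $\beta\in(\sigma,1)$, $\theta\in((\alpha/\sigma)^2,1)$, $\theta'<1$, and $\lambda$ such that
$$\theta-\alpha^2<\lambda<\theta'-\beta^2 .$$

The instance has $k=\lceil\exp(\Lambda^\lambda)\rceil$ optimal arms, each Bernoulli with mean $\frac12$. It has one more arm $j$, whose reward is $\frac12-\Delta\pm\frac\sigma2$ with equal probabilities, where $\Delta=n^{-1/4}$. These rewards lie in $[0,1]$ for large $n$. We set $b=\beta\omega_n$.

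*Width $a$.* Let $H=\exp(\Lambda^\theta)$ and $x=\frac12-H^{-1/2}$. We apply Lemma 9 with $v=\alpha/\sigma$ and $h=1/\sigma$. It shows that $N_j(x)\le H$, except with probability at most $\exp[-\Lambda^{\theta-(\alpha/\sigma)^2+o(1)}]$.

An optimal arm has $N_i(x)>n$ if the following two increasing events occur:

- $S_m>-a\sqrt m$ for all $m\le\Lambda H$;
- $S_m>-m/\sqrt H$ for all $\Lambda H<m\le n$.

The second has probability at least $1-1/n$ by Hoeffding's inequality. By Lemma 9 and Harris's inequality, both occur with probability at least $\exp[-\Lambda^{\theta-\alpha^2+o(1)}]$. Since $\lambda>\theta-\alpha^2$, this happens for some optimal arm, except with probability at most $1/n$. In that case, (7) gives $T_j\le N_j(x)$. Therefore
$$R_a\le n\Delta\exp\big[-\Lambda^{\theta-(\alpha/\sigma)^2+o(1)}\big].$$

*Width $b$.* Let $H'=\exp(\Lambda^{\theta'})$ and $x=\frac12-\Delta$. Since $\beta/\sigma>1$, inequality (5) shows that $N_j(x)>n$ with probability $1-o(1)$.

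We apply Lemma 9 to each optimal arm with $v=\beta$ and $h=1$. Note that $H'^{-1/2}\ge\Delta$. Since $\lambda<\theta'-\beta^2$, a union bound shows that all optimal arms have $N_i(x)\le H'$ with probability $1-o(1)$. Then (7) gives $T_j\ge n-kH'=n-o(n)$. So $R_b=(1-o(1))n\Delta$.

*Width $c$.* Except with probability at most $2Kn^{-3}$, we have $|\hat\mu_{i,m}-\mu_i|<c/\sqrt m$ for all $i$ and $m\le n$. Then the optimal indices exceed $\frac12$, and $T_j\le4c^2/\Delta^2+1$. So $R_c=O(\Delta\sqrt n\log n)$.

The theorem follows for any positive $\kappa<\theta-(\alpha/\sigma)^2$. ∎

### A.2 Proof of Theorem 8

Write $r=\gamma^{-2}$ and $r_0=\gamma_0^{-2}>1$. In this section, constants may depend on $r_0$. Let $P_q$ and $P'_q$ be the Bernoulli instances with means $(1-q,0)$ and $(1-q,1)$. Let $Z$ be the total number of pulls of arm 2 on $P_0$, with $r=r_0$ and an infinite horizon. Set $z=\mathbb EZ$ and $\pi=\mathbb P(Z=0)$.

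**Lemma 10.** *We have $z<\infty$ and $\pi>0$. There is a constant $A$ such that the following holds whenever $r\to r_0$ and $q=n^{-1/r_0+o(1)}$.*

1. *If $nq^r\to0$, then $\mathbb E_{P_q}T_2\to z$ and $\mathbb E_{P'_q}T_1\ge(\pi-o(1))n$.*
2. *If $nq^r\to\infty$, then $z+\pi-o(1)\le\mathbb E_{P_q}T_2\le A$ and $\mathbb E_{P'_q}T_1=o(n)$.*

*Proof.* Let $X_m\sim\mathrm{Beta}(r,r(m+1))$, and fix an integer $k>r_0$. For large $n$, we have $r\le k$. We use stochastic monotonicity in the first parameter and the identity
$$\mathbb P(\mathrm{Beta}(k,\beta)>x)=(1-x)^\beta\sum_{i<k}\frac{\Gamma(\beta+i)}{\Gamma(\beta)\,i!}\,x^i .$$
They give
$$\mathbb P(X_m>x)\le C(1+mx)^k(1-x)^{r(m+1)}. \tag{11}$$

On $P_q$, let $E_{m,\ell}$ be the event that arm 2 is pulled when it has $m$ pulls and arm 1 has $\ell$ pulls. Let $\theta_\ell$ be a sample for arm 1 after its first $\ell$ rewards, independent of $X_m$. Each pair of counts is visited at most once, so $\mathbb P(E_{m,\ell})\le\mathbb P(X_m>\theta_\ell)$.

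Let $d\in\{0,1\}$ and $p=r(d+1)$. The sum of (11) over $m\ge d$ is at most $C(1-x)^p/x$. Given $S$ successes and $F=\ell-S$ failures, the beta integral gives
$$\mathbb E\big[(1-\theta_\ell)^p/\theta_\ell\,\big|\,S\big]\le C\,\frac{(F+1)^p(\ell+1)^{1-p}}{S+1}.$$
The binomial moments satisfy $\mathbb E(S+1)^{-2}\le C(\ell+1)^{-2}$ and $\mathbb E(F+1)^{2p}\le C(1+\ell q)^{2p}$. By the Cauchy–Schwarz inequality,
$$\sum_{m\ge d}\mathbb P(X_m>\theta_\ell)\le C\Big(q+\frac1{\ell+1}\Big)^{r(d+1)}. \tag{12}$$

For $q=0$, $r=r_0$, and $d=0$, this is summable over $\ell$. Hence $z<\infty$, and $\pi=\prod_\ell\mathbb P(X_0<\theta_\ell)>0$. For any fixed $t$, the law of the first $t$ rounds on $P_q$ converges to that of the process defining $Z$.

*Case 1.* By (12), the events with $\ell_0\le\ell\le n$ have total probability at most $C(\ell_0^{1-r}+nq^r)$. For fixed $\ell$, the density of $\theta_\ell$ is at most $C_\ell x^{r-1}$, so (11) gives $\mathbb P(E_{m,\ell})\le C'_\ell(m+1)^{-r}$. Thus the expected number of pulls of arm 2 after round $t$ vanishes as $n\to\infty$ and then $t\to\infty$.

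It follows that $\mathbb E_{P_q}T_2\to z$ and $\mathbb P_{P_q}(T_2=0)\to\pi$. The probability that arm 2 is never pulled is the same on $P_q$ and $P'_q$. This proves the first claim.

*Case 2.* We have $nq^{2r}\to0$. So (12) with $d=1$ shows that $\mathbb E_{P_q}(T_2-1)_+$ is bounded by a constant.

Now consider $P'_q$, and let $\ell_1=\sqrt{n/q}=o(n)$. By a Chernoff bound, with probability $1-o(1)$, arm 1 has at least $\ell q/2$ failures in its first $\ell$ rewards for all $\ell\in[\ell_1,n]$. Given such rewards, $1-\theta_\ell$ has mean at least $q/2$ and relative variance $o(1)$. By Chebyshev's inequality, the expected number of pulls of arm 1 with a sample above $1-q/4$ is $\ell_1+o(n)=o(n)$.

All other pulls of arm 1 occur when both samples are at most $1-q/4$. We count them by the waiting-time argument of [5]. When arm 2 has $m$ pulls, its sample exceeds $1-q/4$ with probability $p_m=\mathbb P(X_m<q/4)$, independently of the sample of arm 1. So the expected number of such pulls during this period is at most $(1-p_m)/p_m$.

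The beta density near zero gives $p_m\ge\min\{1,((m+1)q)^r\}/C$. Markov's inequality gives $1-p_m\le4/(q(m+2))$. Hence
$$\sum_{m\le n}\frac{1-p_m}{p_m}\le C\big(q^{-r}+q^{-1}\log n\big)=o(n).$$
This proves $\mathbb E_{P'_q}T_1=o(n)$. In particular, $\mathbb P(T_2=0)\to0$ on both instances. By convergence of the first $t$ rounds for every $t$,
$$\mathbb E_{P_q}T_2=\mathbb E_{P_q}\max\{T_2,1\}-o(1)\ge\mathbb E\max\{Z,1\}-o(1)=z+\pi-o(1).\qquad∎$$

We now build the distribution. Let $W=2A/\pi$, $M=\lceil2W/\pi\rceil$, and $h=(\log n)^{-1/2}$. For $0\le i\le M+1$, define
$$r_i=r_0+2ih,\qquad q_i=n^{-1/(r_i+h)}.$$
Then $nq_i^{r_{i'}}$ tends to infinity when $i'\le i$, and to zero when $i'>i$.

Let $f(r)=\mathbb ET_1/n$ on $P'_{q_0}$. By Lemma 10, $f(r_0)\to0$ and $f(r_i)\ge\pi-o(1)$ for $i\ge1$. Since $f\in[0,1]$, some $i\in\{1,\dots,M\}$ satisfies $f(r_{i+1})\le f(r_i)+1/M$. For this $i$, let $g(r)=\mathbb ET_2$ on $P_{q_i}$. By Lemma 10,
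$$g(r_{i+1})\to z,\qquad z+\pi-o(1)\le g(r_i)\le A,\qquad g(r_0)\le A.$$

We weight $P_{q_i}$ and $P'_{q_0}$ so that the Bayes regret is proportional to $V=g+Wf$. Let $a<b<c$ correspond to $r_{i+1}>r_i>r_0$. Then
$$V(r_i)-V(r_{i+1})\ge\pi-W/M-o(1)\ge\pi/2-o(1),$$
$$V(r_i)-V(r_0)\ge W\pi-A-o(1)=A-o(1).$$
Since $V(r_i)\le A+W$, the theorem follows. ∎
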